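\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HD}{hD}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aA}{{\upshape\textbf{(A)}}}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title[Exactness of the ridge search for random samples]{On exactness of the ridge search for Tukey depth central regions of random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fast algorithm of Liu, Mosler and Mozharovskyi computes a central region of the Tukey depth by walking, ridge by ridge, through the hyperplanes that cut off $k-1$ data points. Fojt\'ik, Laketa, Mozharovskyi and Nagy showed that the walk can miss some of them and return a wrong region. In simulations it almost never does. We explain this for Gaussian samples of size $n$, in every fixed dimension $d\ge3$ and for levels $\alpha n\le k\le\beta n$, where $0<\alpha<\beta<1/2$. With high probability, the graph searched by the algorithm has one giant component, and all its other components have bounded size. Small components do occur: over the whole range of levels, the expected number of missed hyperplanes is at least linear in $n$. Nevertheless, with probability tending to one, every missed hyperplane is redundant, and the algorithm returns the exact region at all these levels simultaneously.
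\end{abstract}

\maketitle

\section{Introduction: Central regions and the ridge search}

Let $X$ be a set of $n$ points in $\R^d$. The \emph{Tukey depth} \cite{Tukey} of a point $x$ is the least number of data points in a closed halfspace containing $x$. The points of depth at least $k$ form the \emph{central region} $\HD_k(X)$, a convex polytope that plays the role of a multivariate quantile. For data in general position, a full-dimensional central region is the intersection of the \emph{relevant halfspaces}, those that have $d$ data points on the boundary and exactly $k-1$ outside \cite[Section~1.1]{FLMN}.

Liu, Mosler and Mozharovskyi \cite{LMM} list the relevant halfspaces by a graph search, in which two halfspaces are adjacent if their boundaries share $d-1$ data points. Following Fojt\'ik, Laketa, Mozharovskyi and Nagy \cite{FLMN}, we call this procedure Algorithm~\aA{}, and the components of the graph \emph{orbits}. It is proved in \cite{FLMN} that Algorithm~\aA{} is exact if $d=2$ or $k\le2$, and that it fails on a set of twelve points in $\R^3$. The exact replacement given there passes through all the levels below $k$.

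The simulations in both papers tell a different story. Among the $29\,100$ regions of Gaussian samples computed in \cite{FLMN}, Algorithm~\aA{} overlooked relevant halfspaces only once; this was in $\R^3$, and there were four of them. It has remained unknown whether this reliability persists as $n$ grows. At a level proportional to $n$ there are about $n^{d-1}$ relevant halfspaces, the search has only $O(n)$ starting points, and one omission can spoil the answer.

We settle the question for Gaussian data and levels proportional to $n$. In Section~\ref{sec:orbits} we describe the orbits. Exactly one of them is large, and Algorithm~\aA{} finds it (Theorem~\ref{thm:giant}). The others contain a polylogarithmic number of halfspaces on average, and they rarely touch the region (Theorem~\ref{thm:small}). They do not disappear, however: isolated simplices persist at every level (Theorem~\ref{thm:simplex}), in agreement with the four halfspaces seen in \cite{FLMN}. In Section~\ref{sec:exact} we deduce the main result, Theorem~\ref{thm:main}. The probability of a wrong region at a given level is at most $n^{-2(d-1)/3+o(1)}$, which is small enough to be summed over the levels. The longer proofs are collected in the Appendix.

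In discrete geometry, relevant hyperplanes are known as $(k-1)$-facets. Their expected number for random points is studied in \cite{BS,LR}, and components of planar halving graphs of deterministic sets in \cite{KY}. Worst-case algorithms for central regions in $\R^3$ rest on different ideas; see \cite{OA}. We know of no earlier result on the orbits of a random sample.

\subsection{Notations}

We fix $d\ge3$ and $0<\alpha<\beta<1/2$, and put $j=k-1$. \emph{Throughout, $X$ consists of $n$ independent points with the standard Gaussian law $\gamma$, and $\alpha n\le k\le\beta n$.} By affine invariance the results hold for every non-degenerate Gaussian law. All estimates are uniform in $k$, and $n$ is large.

The oriented hyperplane $(u,h)$ is $\{x:\ip ux=h\}$, with unit \emph{normal} $u$ and \emph{offset} $h$. Its \emph{count} is $N(u,h)=\#\{x\in X:\ip ux>h\}$. We define $r$ by $\gamma\{x:\ip ux>r\}=j/n$; it stays in a compact subinterval of $(0,\infty)$. A \emph{$j$-facet} is a set $F$ of $d$ data points on a hyperplane $(u_F,h_F)$ of count $j$. We identify relevant halfspaces with $j$-facets. We write $T+y$ and $T-z$ for adding and removing a point, $\dist$ for distance, and $\lin$ for linear span. A \emph{ridge} is a set $R$ of $d-1$ points. If $R+y$ is a $j$-facet, then $y$ is a \emph{partner} of $R$, and the orbit of $R+y$ is the \emph{orbit of $R$}. The \emph{vertices} of an orbit are the points of its $j$-facets.

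Algorithm~\aA{} takes any ridge $I$ in a facet of $\conv X$. It queues the ridges of the $j$-facets that contain $I$. It also queues the ridges formed by $d-2$ points of $I$ and one point cut off by such a $j$-facet. It then finds the orbits of all queued ridges, and intersects their halfspaces.

The letters $c,C$ denote positive constants that may change from line to line. We put $\ell=\log n$, and write $A\lesssim B$ for $A\le\ell^CB$. An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$.

\subsection{Preliminaries: Pencils and cycles}\label{sec:pencils}

For a set $T$ of at most $d-1$ linearly independent points, put $p(T)=\dist(0,\aff T)$. The \emph{aperture} of $T$ is
\[ a(T)=\sqrt{\max\{0,\,1-r^2/p(T)^2\}},\qquad a(\emptyset)=1. \]
Adding points cannot increase it. For a ridge $R$, let $p(R)\,o$ be the point of $\aff R$ nearest to the origin, and let $\nu$ be a unit normal of $\lin R$. The hyperplanes through $R$ are
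\[ (u_\theta,h_\theta)=(o\cos\theta+\nu\sin\theta,\;p(R)\cos\theta). \]
Those with $0<\theta<\pi$ form an \emph{end} of $R$. The two choices of $\nu$ give the two ends. The \emph{tangent normal} of an end is $u_\theta$ for $\theta=\arcsin a(R)$. The two tangent normals are mirror images in $\lin R$, at distance $2a(R)$ from each other.

For a point $y$ on $(u_\theta,h_\theta)$, let $s$ be its signed distance from $\aff R$ in the direction $\partial u_\theta/\partial\theta$. As $\theta$ increases, $y$ starts to be counted if $s>0$, and ceases to be counted if $s<0$. So $N$ performs a walk with steps $\pm1$, and the partners of $R$ are its steps between $j$ and $j+1$.

Call a non-empty family $Z$ of $j$-facets a \emph{cycle} if, for each ridge $R$, equally many members $R+y$ of $Z$ have $y$ on either side of $\lin R$. The next lemma is a form of the classical alternation property of $j$-facets; see \cite{BFL,Welzl}.

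\begin{lemma}\label{lm:cycle}
Suppose that all $j$-facets have positive offsets.
\begin{enumerate}[label=\upshape(\roman*)]
\item Every orbit is a cycle.
\item Let $Z$ be a non-empty family of $j$-facets that contain a set $T$. Suppose that every ridge $R\supseteq T$ of a member of $Z$ lies in members on both sides of $\lin R$. Then the cones $\lin T+\cone(F\setminus T)$, $F\in Z$, cover $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
During a full turn about $R$, the steps from $j$ to $j+1$ alternate with those from $j+1$ to $j$. At each of them $\ip\nu y=s\cos\theta$ and $\cos\theta>0$. This gives (i). In $\R^d/\lin T$ the cones of (ii) are simplicial and full-dimensional, and each of their walls has cones on both sides. A generic segment therefore cannot leave their union, which is closed.
\end{proof}

\section{Orbits of a Gaussian sample}\label{sec:orbits}

\subsection{There is exactly one large orbit}

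\begin{theorem}\label{thm:giant}
For every $D$ there is a constant $V$ such that the following holds with probability $1-O(n^{-D})$. Exactly one orbit at level $k$ has more than $V$ vertices, and Algorithm~\aA{} finds it for every choice of the initial ridge $I$.
\end{theorem}

The proof is in Section~\ref{sec:proofgiant}. It follows the scheme, familiar from random graphs \cite{AKS}, of growing components and then merging them with randomness kept in reserve. Here the graph is not monotone in the data, since one new point changes the level of a constant fraction of all hyperplanes. We therefore reserve randomness by slightly blurring a small part of the sample. This makes the counts of different hyperplanes almost independent. Growth and merging take place among the $j$-facets through $d-2$ fixed points, where the problem is essentially planar.

\subsection{Small orbits are few, and rarely touch the region}

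\begin{theorem}\label{thm:small}
Fix $V$. The expected number of $j$-facets in orbits with at most $V$ vertices is at most $(\log n)^C$. The expected number of those whose hyperplane meets $\HD_k(X)$ is at most $n^{-2(d-1)/3+o(1)}$.
\end{theorem}

The reason is that some vertex of a small orbit must lie on $d$ transversal hyperplanes, each almost determined by the other vertices. The details are in Section~\ref{sec:proofsmall}.

\subsection{Small orbits do exist}

\begin{theorem}\label{thm:simplex}
The expected number of orbits at level $k$ that consist of the $d+1$ facets of a simplex, and are missed by Algorithm~\aA{} for every choice of $I$, is at least a constant $c>0$.
\end{theorem}

Thus the isolated tetrahedron in the counterexample of \cite{FLMN} also arises in large random samples. The proof is in Section~\ref{sec:proofsimplex}.

\section{Algorithm~\aA{}: Exact regions from incomplete lists}\label{sec:exact}

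\begin{theorem}\label{thm:main}
Let $d\ge3$ and $0<\alpha<\beta<1/2$, and let $X$ be a Gaussian sample of size $n$.
\begin{enumerate}[label=\upshape(\roman*)]
\item At each level $k\in[\alpha n,\beta n]$, the expected number of relevant halfspaces missed by Algorithm~\aA{} lies between $c$ and $(\log n)^C$.
\item At each such level, its output differs from $\HD_k(X)$ with probability at most $n^{-2(d-1)/3+o(1)}$.
\item With probability at least $1-n^{-(2d-5)/3+o(1)}$, its output equals $\HD_k(X)$ for all $k\in[\alpha n,\beta n]$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:giant} with $D=d$. Outside an event of probability $O(n^{-d})$, every missed halfspace lies in an orbit with at most $V$ vertices. There are never more than $O(n^d)$ relevant halfspaces, so Theorems~\ref{thm:small} and~\ref{thm:simplex} give (i).

With overwhelming probability $\HD_k(X)$ contains a ball about the origin, by \eqref{eq:vc} below. If the output is larger than $\HD_k(X)$, join the origin to a point of the difference. The segment leaves $\HD_k(X)$ through the boundary of a missed halfspace. Hence (ii) follows from Theorem~\ref{thm:small}, and (iii) by summing over $k$.
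\end{proof}

The same argument applies to any initialisation: with the probability in (ii), a ridge search returns the exact region whenever one of its orbits has more than $V$ vertices. The results are asymptotic, and the constants in the proof are far too large to be of numerical use. They do not cover other distributions, levels $k=o(n)$, or levels near the Tukey median.

\appendix

\section{Proofs of theoretical results}

\subsection{Basic estimates}\label{sec:basic}

Put $\eta=n^{-1/5}$, and let $\B$ be the ball of radius $\ell$ about the origin. With overwhelming probability $X\subset\B$, and we consider only points of $\B$.

For a class of sets with shatter function $\mathbb S$, the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{BBL} bound $|\#(X\cap A)-n\gamma(A)|$ by $C(\sqrt{n\gamma(A)\Lambda}+\Lambda)$. The bound holds uniformly over the class with probability $1-\varepsilon$, where $\Lambda=\log(8\mathbb S(2n)/\varepsilon)$. Hence, with overwhelming probability,
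\begin{equation}\label{eq:vc}
|\#(X\cap A)-n\gamma(A)|\lesssim\sqrt{mn\gamma(A)}+m
\end{equation}
for all $m\ge1$ and all $A=G\cap A_1\cap A_2$. Here $G$ is semialgebraic of bounded complexity, and $A_1,A_2$ are unions of $m$ slabs, possibly all of $\R^d$. The same holds for a fixed subsample, with its size in place of $n$. We work on this event.

A hyperplane whose count is within $\sqrt n$ of $j$ has $|h-r|\lesssim n^{-1/2}$. In particular, Lemma~\ref{lm:cycle} applies. Call $(u,h)$ \emph{near-tangent} if $|h-r|\le n^{-0.49}$. If such a hyperplane contains $T$, then
\begin{equation}\label{eq:aperture}
\dist(u,\lin T)=\sqrt{1-h^2/p(T)^2}=a(T)+O(n^{-0.24}).
\end{equation}
If $T$ is a ridge, $u$ is within $O(n^{-0.24})$ of the tangent normal of its end.

We need two elementary inequalities. Projecting along $\lin T$ shows that
\begin{equation}\label{eq:span}
\dist(u,\lin(T+y))\ge\dist(u,\lin T)\,\dist(y,\lin(T+u))/|y|.
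\end{equation}
Next, let $f,f'$ be the mirror images of a unit vector $u$ in $\nu^\perp$ and $\nu'^\perp$, and let $\omega$ be the angle between these hyperplanes. From $f-f'=2\ip u{\nu'}\nu'-2\ip u\nu\nu$ we get
\begin{equation}\label{eq:mirror}
2|\ip u\nu|\sin\omega\le|f-f'|\le2\sin\omega.
\end{equation}

Let $\gamma_H$ be the standard Gaussian law on a hyperplane $H=(u,h)$, centred at $hu$. For a unit vector $\nu$, the variable $\ip\nu y$ has mean $h\ip\nu u$ and variance $1-\ip\nu u^2$. So for $h\ge r/2$,
\begin{equation}\label{eq:anti}
\gamma_H\{y:|\ip\nu y|\le\varepsilon\}\le C\varepsilon.
\end{equation}
Also, slabs of small widths $b,b'$ about near-tangent hyperplanes with normals $u,u'$ intersect within $\B$ in a set of measure $\lesssim bb'/|u-u'|$.

Consider an end of a ridge $R$. In the coordinates of Section~\ref{sec:pencils},
\begin{equation}\label{eq:polar}
d\gamma=\varphi(h_\theta)\,|s|\,d\gamma_{H_\theta}\,d\theta,
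\end{equation}
where $\varphi$ is the standard normal density and $H_\theta=(u_\theta,h_\theta)$. Under $\gamma_{H_\theta}$, the variable $s$ is normal with mean $p(R)\sin\theta\ge0$ and variance $1$. Given $R$ and the angles of the other data points, these points are therefore independent, and each is an upward step with probability at least $1/2$.

Suppose that $a(R)\ge\rho\ge\eta$, and that $\theta<\theta'$ are near-tangent. The mean of $N(\theta')-N(\theta)$ is at least $c\rho n(\theta'-\theta)$. The two wedges between the hyperplanes have measure $\lesssim\theta'-\theta$. So \eqref{eq:vc} gives, for every such $R\subset\B$, whether or not it consists of data points,
\begin{equation}\label{eq:drift}
N(\theta')-N(\theta)\ge c\rho n(\theta'-\theta)-\ell^C/\rho.
\end{equation}
Likewise, two hyperplanes through a common point of $\B$ satisfy
\begin{equation}\label{eq:lip}
|N(u,h)-N(u',h')|\lesssim n|u-u'|+1.
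\end{equation}

Our first-moment computations rest on the next lemma. Fix a constant $m$. A partner of $R$ is \emph{early} if it is among the first $m$ partners in its end. For $W\subset X$ with $\#W\le m$, let $N_W$ be the count with respect to $X\setminus W$. In each end of $R$ take the near-tangent angles with $|N_W-j|\le m$, and keep the initial part of Lebesgue measure at most $\ell^{C}/n$. Call the resulting set of angles $\Theta_W(R)$. It depends only on $R$ and $X\setminus W$.

\begin{lemma}\label{lm:early}
For a suitable $C$, with overwhelming probability, the angle of $y$ lies in $\Theta_W(R)$ whenever $\#W\le m$, $R+y\subseteq W$, and $y$ is an early partner of $R$.
\end{lemma}

\begin{proof}
In the near-tangent range of an end, consecutive steps are $\lesssim1/n$ apart by \eqref{eq:vc}. So it suffices to show that the walk makes $\lesssim1$ steps in the band $|N-j|\le2m$ before the $m$th partner. Condition on $R$ and the angles, and take a union bound over the initial height of the walk. The probability of a downward step varies by $o(1)$ over the range.

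If it is always at least $1/4$, then from anywhere in the band the next $2m+1$ steps produce a partner with probability at least $4^{-2m-1}$. Thus $\ell^2$ visits to the band produce $m$ partners, with overwhelming probability. Otherwise it is always at most $1/3$. Then, with overwhelming probability, the walk visits the band at most $\ell^2$ times in all.
\end{proof}

By \eqref{eq:polar}, an independent Gaussian point $y$ lies in $\B$ and has its angle in $\Theta_W(R)$ with probability $\lesssim1/n$. By \eqref{eq:anti}, this drops to $\lesssim\varepsilon/n$ if we also require $|\ip\nu y|\le\varepsilon$, where the unit vector $\nu$ may depend on the angle.

\subsection{Proof of Theorem~\ref{thm:giant}}\label{sec:proofgiant}

We use the parameters
\[ \sigma=n^{1/1000},\qquad \rho=n^{-\delta},\qquad \rho_1=\rho^{1/(20d)},\qquad \tau=\rho_1^{1/(7d)}. \]
We write $A\preceq B$ for $A\le\rho^{-C}B$, with $C$ independent of $\delta$. Only finitely many such exponents occur. We fix $\delta>0$ so small that all the factors $\rho^{-C}$ are below $\sigma^{1/100}$.

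The first lemma extracts many well-separated starting points from any orbit with enough vertices. A \emph{chain} is a sequence $y_1,y_2,\dots$ of at most $V$ distinct data points in which each $y_i$, $i\ge d$, is an early partner (with $m=V$) of a ridge of older points. The normal $u_i$ of this $j$-facet is the \emph{birth normal} of $y_i$.

\begin{lemma}\label{lm:start}
For all $M$ and $D$ there is $V$ such that the following holds with probability $1-O(n^{-D})$. Every orbit with more than $V$ vertices has $M$ ridges of aperture at least $\rho_1$, made of the points of a single chain. One tangent normal of each ridge can be chosen so that these normals are at distance at least $\rho_1$ from one another and from all birth normals of the chain.
\end{lemma}

\begin{proof}
Call $y_i$, $i\ge d$, \emph{generic} if
\begin{enumerate}[label=(G\arabic*)]
\item it is at distance at least $\tau$ from the span of any $d-1$ or fewer of the vectors $y_1,\dots,y_{i-1},u_d,\dots,u_i$;
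\item $|\ip{u_i-t}{y_i}|\ge\tau|u_i-t|$ for each tangent normal $t$ of each ridge of older points.
\end{enumerate}
Fix the labels $W$ of a chain, condition on $X\setminus W$, and expose the points of $W$ in order. By Lemma~\ref{lm:early} and the remark after it, a chain with $B$ non-generic points exists with probability $\lesssim n^{d-1}\tau^B$. Choose $B$ with $\tau^B\le n^{-D-d}$, put $V=B(M+2d)+d$, and assume that there is no such chain.

Let $y_i$ be generic, let $u$ be the normal of a near-tangent hyperplane through $y_i$, and let $t$ be as in (G2). Then $\tau|u_i-t|\le2n^{-0.49}+\ell|u-t|$, so
\begin{equation}\label{eq:star}
|u-u_i|\lesssim(|u-t|+\eta)/\tau.
\end{equation}
In particular, every $j$-facet in the chain whose newest point is $y_i$ has its normal within $\lesssim\eta/\tau$ of $u_i$.

Start from any ridge of the orbit, and build a chain in runs. If a ridge in the chain has a partner outside the chain, it has an early one, namely the first such partner in that end. A run begins by adding an early partner of some ridge of the orbit. This is possible because the orbit is connected and has more than $V$ vertices. A run is abandoned once it adds a non-generic point. We show that a run of generic points succeeds within $M+2d$ steps, so that $B$ runs suffice.

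\emph{Finding one ridge of large aperture.} Let $P$ be the set of points added in the run, $y$ the last of them, and $u$ the birth normal of the first. Let $Z$ be the family of $j$-facets of the orbit that contain $P$ and lie in the chain; it will be non-empty. We stop if some member of $Z$ has a ridge through $y$ of aperture at least $\tau^{3d}$. Otherwise, if a ridge $R\supseteq P$ of a member of $Z$ has a partner outside the chain, we add an early one. By \eqref{eq:star} and $a(R)<\tau^{3d}$, the birth normal then moves by $O(\tau^{3d})$. As $\#P\le d$, the normals of $Z$ always stay within $O(\tau^{3d})$ of $u$.

Suppose that we can neither stop nor continue. Then Lemma~\ref{lm:cycle}(ii) applies to $Z$ and $P$. It gives $F\in Z$ such that, with $T=F\setminus P$,
\[ u+\sum_{z\in T}\lambda_zz=\sum_{x\in P}\mu_xx,\qquad\lambda_z\ge0. \]
The inner product with $u_F$ shows that $\sum\mu_x\ge c$. Now let $Q\subseteq T+u$ and $P'\subseteq P$ with $\#Q+\#P'\le d$. By (G1), all coefficient vectors $\mu'$ satisfy
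\begin{equation}\label{eq:indep}
\dist\Big(\sum_{x\in P'}\mu'_xx,\ \lin Q\Big)\gtrsim\tau^d|\mu'|.
\end{equation}
With $Q=T$ we get $\dist(u,\lin T)\gtrsim\tau^d$.

Let $R\subset F$ be a ridge through $y$, and put $\varepsilon=\dist(u,\lin R)$. Apply \eqref{eq:indep} with $Q=(R\cap T)+u$ and $P'=R\cap P$. It shows that the projection of $u$ to $\lin R$ has coefficients $\lesssim\varepsilon\tau^{-d}$ on $R\cap P$. Hence $\dist(u,\lin T)\lesssim\varepsilon\tau^{-d}$, and $\varepsilon\gtrsim\tau^{2d}$. By \eqref{eq:aperture}, $a(R)\gtrsim\tau^{2d}$, so we could have stopped. This contradiction shows that we stop within $d$ steps.

\emph{Finding many.} We now have a ridge $R$ through the last point $y$, with $a(R)\ge\tau^{3d}$. One of its tangent normals, which we call \emph{far}, is at distance at least $a(R)$ from the birth normal of $y$. By \eqref{eq:star}, it is at distance $\gtrsim\tau a(R)$ from all tangent normals of ridges of points older than $y$. The first partner in the far end is therefore not in the chain. Add it, let it replace the oldest point of $R$, and repeat.

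If $y'$ is the new point and $T\subsetneq R$, then \eqref{eq:aperture}, \eqref{eq:span} and (G1) give $a(T+y')\ge\tau a(T)/\ell-\eta$. Applying this at most $d-1$ times, we see that all ridges of all the $j$-facets we meet have aperture at least $\tau^{5d}$. So the step can indeed be repeated.

After $d$ steps, the current $j$-facet consists of generic points. Its determinant is at least $\tau^d$ in absolute value, so the spans of two of its ridges make an angle $\gtrsim\tau^d$. At each of the next $M$ steps, set aside the ridge obtained by dropping the second oldest point, together with its far normal. This ridge contains the newest point, since $d\ge3$. By \eqref{eq:mirror}, its far normal is at distance $\gtrsim\tau^{6d}$ from that of the ridge with which we continue. Every birth normal is within $\eta$ of a tangent normal of the ridge that produced it. So all the other required distances are $\gtrsim\tau^{5d+1}$, by \eqref{eq:star} applied to the later of the two ridges concerned.
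\end{proof}

\smallskip\noindent\textbf{The reserved randomness.} Put
\[ w=\sigma^5/n,\qquad\Delta=\sigma^8/n,\qquad n_0=n\sigma^{-20}. \]
Call the last $\lceil n\sigma^{-3}\rceil$ data points \emph{blurred}, and let $Y$ be the set of the others. Write each blurred point as $\tilde x+wg$, where its \emph{centre} $\tilde x$ is Gaussian with covariance $(1-w^2)\mathrm{Id}$, and $g$ is an independent standard Gaussian. Let $\tilde X$ consist of $Y$ and the centres, and let $\tilde N$ be its count. The density of $\tilde X$ is at most twice that of $X$. So the estimates of Section~\ref{sec:basic} apply to $\tilde X$, to $Y$, and to the centres.

We observe $\tilde X$, and those $g$ with $|g|>\ell$; with overwhelming probability there are none. Then $|N-\tilde N|\lesssim\sigma^2$ everywhere, by \eqref{eq:vc}. A \emph{procedure} uncovers blurred points one by one, guided by what it has seen and by independent random choices. The points still covered remain independent, with their original conditional laws. By Doob's maximal inequality, with overwhelming probability an overwhelming event keeps conditional probability $1-n^{-D}$ throughout a procedure, for every $D$. We use this without further comment.

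A \emph{history} is a set $U$ of $\lesssim1$ unit vectors with the following property: all but $\lesssim1$ of the points uncovered so far have centres within $\eta$ of a hyperplane $(t,r)$ with $t\in U$. Fix a history $U$. A unit vector is \emph{clear} if its distance from $U$ is at least $\eta^{1/2}$.

Fix also a set $J$ of $d-2$ known data points with $a(J)\ge\rho^{1/4}$. Write $H_u$ for the hyperplane through $J$ with normal $u$. Call $u$ a \emph{level normal} if $|\tilde N(H_u)-j|\le\sigma^3$. In each end of a ridge $J+y$ of aperture at least $\rho$, fix a normal with $|\tilde N-j|\le d$. This is the \emph{position} of the end, and distances between ends refer to positions. A point $y\in\B$ is \emph{regular} if $\dist(y,\lin J)\ge\rho$ and $a(J+y)\ge\rho$. The ends of $J+y$ are then called the ends of $y$. They are at least $\rho$ apart.

\begin{lemma}\label{lm:chords}
Let $u$ be a level normal.
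\begin{enumerate}[label=\upshape(\roman*)]
\item A point $y$ within $w$ of $H_u$ is regular if $\dist(y,\lin(J+u))\ge\rho^{1/2}$.
\item A regular point within $b\in[w,\Delta]$ of $H_u$ has an end within $\preceq b$ of $u$.
\item Let $A,B$ be sets of level normals, and let $b,b'\le2\Delta$. The number of regular points of $\tilde X$ with one end within $b$ of $A$ and the other within $b'$ of $B$ is
\[ \preceq\#A+\#B+n\,\#A\,\#B\,bb'. \]
\item Let regular points $y,y'$ have ends within $\eta$ of each other, and let $f,f'$ be their other ends. Then $|f-f'|+\eta$ and $\dist(y',\lin(J+y))+\eta$ agree up to a factor $\preceq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We can tilt $H_u$ about $J$ until it contains $y$, by an angle $O(\dist(y,H_u)/\dist(y,\aff J))$. Then (i) follows from \eqref{eq:aperture} and \eqref{eq:span}. In (ii) the tilted hyperplane has $|\tilde N-j|\preceq nb$ by \eqref{eq:lip}, and \eqref{eq:drift} applies.

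A point with an end within $b$ of $u$ lies within $2\ell b$ of $H_u$. For (iii), divide the sphere into $\preceq1$ cells of diameter $\rho/10$. For each pair of cells at least $\rho/4$ apart, apply \eqref{eq:vc} to the slabs of $A$ in the first cell and the slabs of $B$ in the second.

Part (iv) is \eqref{eq:mirror}, since $\sin\omega=\dist(y',\lin(J+y))/\dist(y',\lin J)$.
\end{proof}

We maintain a $\Delta$-separated list $\LL$ of $O(n_0)$ level normals, initially empty. To \emph{open} $u\in\LL$ is to uncover all points whose centres are within $3\ell w$ of $H_u$. A level normal $u$ is \emph{crowded} if more than $\sigma^{1/4}$ regular points of $\tilde X$ have one end within $\Delta/3$ of $u$ and the other within $\Delta$ of $\LL$. Since $nn_0\Delta^2<1$, Lemma~\ref{lm:chords}(iii) shows that every $\Delta$-separated set $A$ of crowded normals satisfies
\begin{equation}\label{eq:crowded}
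\#A\preceq\sigma^{-1/4}\#\LL.
\end{equation}
In particular, nothing is crowded while $\#\LL\lesssim1$.

A level normal $u$ is \emph{fresh} if it is clear, not crowded, and at least $\Delta$ from all opened normals. In that case
\begin{equation}\label{eq:fresh}
\text{at least $c\sigma^2$ covered points have centres within $w$ of $H_u$.}
\end{equation}
Indeed, by \eqref{eq:vc} this slab contains of order $\sigma^2$ centres. The history has uncovered $\lesssim1$ of them, as $u$ is clear. By Lemma~\ref{lm:chords}(i) and \eqref{eq:anti}, only $\lesssim\rho^{1/2}\sigma^2$ are not regular. By Lemma~\ref{lm:chords}(ii), at most $\sigma^{1/4}$ of the regular ones have been uncovered by openings, as $u$ is not crowded.

\begin{lemma}\label{lm:step}
There is a constant $C_0$ with the following property. Let $e\in\LL$ be a fresh end of a known ridge $J+x\subset X$ of aperture at least $\rho$. After opening $e$ we can select at most two regular partners of $J+x$ in $Y$, called \emph{children}. Each child has an end within $\Delta$ of $e$. Their other ends are clear, and are at least $\Delta$ from $\LL$ and from each other. Conditionally on the past,
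\begin{enumerate}[label=\upshape(\roman*)]
\item there is no child with probability $\lesssim\rho^{1/2}$;
\item there is a child of norm at most $C_0$ with probability at least $1/4$;
\item if $|x|\le C_0$, there are two children with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_Y$ be the count with respect to $Y$, and follow its walk through the near-tangent range of the end. Let $y_i$ be the point at which it first steps from $i$ to $i+1$, and let $y_i'$ be the next point. A \emph{block} is an interval of $\lceil\sigma^{1/2}\rceil$ values of $i$ for which these points exist. With overwhelming probability, all blocks of all ridges $J+x\subset X$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each unit vector $\nu$, only a fraction $\lesssim\rho^{1/2}$ of the $i$ have $|\ip\nu{y_i}|\le\rho^{1/2}$ or $|\ip\nu{y_i'}|\le\rho^{1/2}$.
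\item At least a third of the $i$ have $|y_i|\le C_0$.
\item If $|x|\le C_0$, then for a fraction at least $c$ of the $i$, the point $y_i'$ is a downward step and $\dist(y_i',\lin(J+y_i))\ge c$.
\end{enumerate}
To see this, condition on the angles and expose the points in order. With respect to $\gamma_H$, the point $y_i$ has density proportional to $\max\{s,0\}$, and $y_i'$ has density proportional to $|s|$. Both densities are $\lesssim1$ on $\B$, and are bounded in $L^2(\gamma_H)$. If $|x|\le C_0$, then $p(J+x)\le C_0$, so a downward step has probability at least $c$. Now use \eqref{eq:anti}, the martingale form of Chernoff's bound, and a net of vectors $\nu$.

Consider the window of angles within $\sigma^{2.2}/n$ of $e$. By \eqref{eq:drift} it contains all angles of the end with $|N-j|\le\sigma^2$. Opening $e$ determines $N$ on it. Only $\lesssim\sigma^2$ covered points can have their angle in the window, each with probability $\lesssim\sigma^{2.2}/(nw)$. So, except with probability $\lesssim\sigma^{-0.8}$, the covered points contribute a constant to $N$ there. Let $\xi$ be their contribution at $e$. It is a sum of independent indicators, with variance at least $c\sigma^2$ by \eqref{eq:fresh}. The law of such a sum, with mean $\mu$ and variance $\varsigma^2$, is unimodal and satisfies
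\begin{equation}\label{eq:llt}
\sup_i\big|\PP(\xi=i)-\varsigma^{-1}\varphi((i-\mu)/\varsigma)\big|\le C\varsigma^{-2};
\end{equation}
see \cite{Pitman}.

By \eqref{eq:vc}, the angles of the points uncovered earlier cut the window into $\lesssim1$ pieces. On each piece $N=N_Y+\xi+\kappa$, for a known constant $\kappa$. By \eqref{eq:drift}, $N_Y$ never falls by more than $\preceq1$. So, for all but $\preceq1$ values of $\xi$, the angles with $N\in\{j,j+1\}$ lie in a single piece, which depends monotonically on $\xi$. Put $i=j-\xi-\kappa$ for that piece. Then $y_i$ is a partner of $J+x$, and so is $y_i'$ if it is a downward step.

The probabilities $\PP(\xi=\cdot)$ are unimodal and $O(1/\sigma)$. Hence the law of $i$ is within total variation distance $\lesssim\sigma^{-1/2}$ of a mixture of uniform laws on blocks.

It remains to bound the probability that $y=y_i$ or $y=y_i'$ is not admissible as a child. By (a) and Lemma~\ref{lm:chords}(i), it is irregular with probability $\lesssim\rho^{1/2}$. A regular $y$ has an end within $\Delta/3$ of $e$. If its other end is within $\eta^{1/2}$ of $t\in U$, then $|e-t|\ge\rho/2$ and $|\ip{e-t}y|\lesssim\eta^{1/2}$. This is covered by (a) with $\nu=(e-t)/|e-t|$. As $e$ is not crowded, the other end is within $\Delta$ of $\LL$ with probability $\lesssim\sigma^{-1/4}$. Finally, in case (c) the other ends of $y_i$ and $y_i'$ are more than $\Delta$ apart, by Lemma~\ref{lm:chords}(iv). Together with (b) and (c), this proves the lemma.
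\end{proof}

After each such step, the other ends of the children join $\LL$. They are \emph{active} until they are opened.

A \emph{trial} starts when $\#\LL\lesssim1$. Its root is a clear end of a known ridge $J+x$ of aperture at least $\rho$, at distance at least $\Delta$ from $\LL$. We add the root to $\LL$ and open it. We then keep opening the end of a child from the last step, preferring a child of norm at most $C_0$. The trial \emph{succeeds} if it has $\ell^2$ active ends within $\ell^3$ steps. By Lemma~\ref{lm:step}, any two consecutive steps create an extra active end with probability at least $c$. Therefore
\begin{equation}\label{eq:trial}
\text{a trial fails with conditional probability at most $\rho^{0.4}$.}
\end{equation}

\begin{lemma}\label{lm:merge}
Suppose that two trials with the same $J$, $U$ and list $\LL$ succeed. With overwhelming probability, the ridges of their roots have the same orbit.
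\end{lemma}

\begin{proof}
\emph{Growth.} Colour the active ends of the two trials red and blue, and let children inherit colours. Suppose that each colour has $z\ge\ell^2$ active ends. Open these ends, and then the ends of their children, skipping those that are crowded. The list has size $O(z)+\ell^C$, so by \eqref{eq:crowded} only $o(z)$ ends are skipped. By Lemma~\ref{lm:step} and Azuma's inequality, with overwhelming probability each colour then has at least $(1+c)z$ active ends. Discard the surplus and repeat. After $O(\ell)$ rounds each colour has at least $n_0$ active ends, and $\#\LL=O(n_0)$.

We next describe one attempt to join the colours. It opens $162$ normals, keeps $\LL$ separated, and succeeds with conditional probability $\gtrsim\sigma^{-162}$. Since $\sigma^{163}=o(n_0)$, we can make $\sigma^{163}$ attempts, and the lemma follows.

\emph{Refining the positions.} Let $\bar N$ be the current conditional expectation of $N$. It inherits \eqref{eq:drift} and \eqref{eq:lip}. For this attempt, move the position of each end to a normal with $|\bar N-j|\le d$. This is a move by $\preceq\sigma^2/n=o(w)$. Freshness and separation from $\LL$ still refer to the old positions. The proof of Lemma~\ref{lm:chords} applies to the new positions. If $u$ is one of them, part (ii) now holds for all $b\in[1/n,\Delta]$. From here on, $b=\sigma^{1/2}/n$.

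The \emph{azimuth} of a vector $y$ is the direction of its projection $y^\perp$ to the plane $(\lin J)^\perp$. Up to $o(1)$, the azimuths of the two ends of $y$ are symmetric about that of $y$. Choose arcs $\Gamma_{-1},\dots,\Gamma_{162}$ of azimuths, of a small constant length, as follows. By \eqref{eq:crowded} and the pigeonhole principle, we can make $\Gamma_0$ contain a set $A_0$ of $cn_0$ fresh active red ends whose ridges have their other ends in $\Gamma_{-1}$. Choose $\Gamma_{161}$, $A_{161}$ and $\Gamma_{162}$ in the same way for blue. Place each of $\Gamma_1,\dots,\Gamma_{160}$ at a constant positive distance from all other arcs. We do this so that, for $0\le i\le160$, all angles between $\Gamma_i$ and $\Gamma_{i+1}$ lie in $[\pi/8,\pi/2]$.

\emph{Expansion.} Let $0\le i<80$, and let $u$ be a position in $\Gamma_i$, with offset $h$. Under $\gamma_{H_u}$, and in coordinates aligned with $u^\perp$,
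\[ y^\perp=\big(h|u^\perp|+\sqrt{1-|u^\perp|^2}\,g_1,\ g_2\big), \]
with $g_1,g_2$ independent standard normal. So with probability at least $c$, we have $|g_2|\ge c$, and the mirror image of the azimuth of $u$ about that of $y$ lies in the middle half of $\Gamma_{i+1}$. Apply \eqref{eq:vc} and Lemma~\ref{lm:chords}(i),(ii) to a slab of width $\rho^Cb$ about $H_u$. We find $\succeq nb=\sigma^{1/2}$ regular points of $Y$ with one end within $b$ of $u$ and the other in $\Gamma_{i+1}$. That other end is clear for all but $\lesssim1$ of them, since the exceptions lie in $\lesssim1$ transversal slabs of width $\lesssim\eta^{1/2}$.

Consider all regular points of $Y$ with one end within $b$ of $A_i$. Among their other ends, keep those that lie in $\Gamma_{i+1}$, are fresh, and are at least $\Delta$ from $\LL$. Let $A_{i+1}$ be a maximal $3b$-separated set of the ends kept. By \eqref{eq:crowded}, the clear ends in $\Gamma_{i+1}$ that we reject lie within $2\Delta$ of a set of $O(n_0)$ level normals. If $\#A_i\ge cn_0$, Lemma~\ref{lm:chords}(iii) bounds their number by $\preceq\#A_i$. A second application of that lemma gives
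\[ \sigma^{1/2}\#A_i\preceq\#A_i+\#A_{i+1}+\sigma^{1/2}b\,\#A_i\,\#A_{i+1}. \]
Thus $\#A_{i+1}\succeq\min\{\sigma^{1/2}\#A_i,\,1/b\}$, and so $\#A_{80}\succeq1/b$. Working backwards from $A_{161}$, we obtain $A_{160},\dots,A_{81}$ with $\#A_{81}\succeq1/b$. Passing to subsets, assume that $A_{80}$ and $A_{81}$ have at most $1/b$ elements.

For $u\in A_{80}$ and $u'\in A_{81}$, intersect the slabs of width $\rho^Cb$ about $H_u$ and $H_{u'}$. The flat $H_u\cap H_{u'}$ is at a bounded distance from the origin, so the intersection has measure $\succeq b^2$. On this flat, $y^\perp$ is almost parallel to the bisector of $u^\perp$ and $u'^\perp$. Also $|y^\perp|\ge c$ with probability at least $1/2$, by \eqref{eq:anti} applied in the span of the flat. By Lemma~\ref{lm:chords}(i), the regular part of the intersection still has measure $\succeq b^2$.

These regular parts are disjoint for different pairs $(u,u')$, because a point has only two ends. Their union has measure $\succeq1$. By \eqref{eq:vc} with $m\le1/b=n\sigma^{-1/2}$, it contains a point of $Y$.

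\emph{Joining the colours.} Tracing back from that point, we obtain regular points $z_0,\dots,z_{162}\in Y$, where $J+z_0$ is red and $J+z_{162}$ is blue. For $0\le i\le161$, the points $z_i$ and $z_{i+1}$ have ends within $b$ of each other. One of these ends, $e_i$, belongs to $A_i$. Their other ends lie in or within $b$ of $\Gamma_{i-1}$ and $\Gamma_{i+1}$, and so are at least $c\rho^{1/4}$ apart. By Lemma~\ref{lm:chords}(iv), $\dist(z_{i+1},\lin(J+z_i))\succeq1$.

The hyperplane through $J+z_i+z_{i+1}$ therefore has its normal within $\preceq b$ of $e_i$. By \eqref{eq:lip}, its count has conditional mean within $\preceq\sigma^{1/2}$ of $j$. By \eqref{eq:fresh}, the conditional variance lies between $c\sigma^2$ and $\ell^C\sigma^2$.

The $e_i$ are at least $\Delta/2$ apart. So the number of covered points that can affect two of these counts is $\lesssim1+n\sigma^{-3}w^2/\Delta\lesssim1$. Given those points, the $162$ counts are independent, and by \eqref{eq:llt} each equals $j$ with probability $\gtrsim1/\sigma$. If they all do, the colours have the same orbit. We put the $e_i$ in $\LL$ and open them, which completes the attempt.
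\end{proof}

We say that an orbit \emph{fills} $J$ if it is the orbit of $J+y$ for all but $\rho^{1/3}n$ of the regular points $y\in X$.

\begin{lemma}\label{lm:fill}
Fix $M$. Consider a procedure that ends with a history $U$ and with known ridges $J_i+x_i$, $i\le M$, of aperture at least $\rho^{1/4}$. Suppose it selects one tangent normal of each ridge, and these normals are at distance at least $2\eta^{1/2}$ from one another and from $U$. The probability that this happens, and that for no $i$ the orbit of $J_i+x_i$ fills $J_i$, is at most $2\rho^{0.4M}$.
\end{lemma}

\begin{proof}
Run trials from the selected ends in turn, each with a new list, until one succeeds. In the $i$th trial take $J=J_i$, and add to $U$ the lists of the earlier trials and the positions of the later roots. Then each root is clear when its turn comes. By \eqref{eq:trial}, all trials fail with probability at most $\rho^{0.4M}$.

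Suppose that a trial succeeds, and let $O$ be the orbit of its root. Let $\phi$ be the fraction of points $y\in Y$ that are regular and for which $J+y$ does not belong to $O$. Draw $M'$ uniform random points of $Y$ in turn. Whenever possible, run a further trial from an end of the point drawn, with the same $J$, $U$ and $\LL$. The regular points for which it is impossible lie in $\lesssim1$ slabs of width $\lesssim\eta^{1/2}$. So each draw is regular without giving a successful trial with conditional probability at most $2\rho^{0.4}$.

By Lemma~\ref{lm:merge}, $\EE\phi^{M'}=O(\rho^{0.4M'})$. Since $M'$ is arbitrary, $\phi\le\rho^{0.35}$ with overwhelming probability. There are only $o(\rho n)$ blurred points, so $O$ fills $J$.
\end{proof}

\smallskip\noindent\textbf{Main proof of Theorem~\ref{thm:giant}.}
\emph{Every large orbit fills some set.} Choose $M$ with $\rho^{0.4M}\le n^{-D-d}$, and take $V$ from Lemma~\ref{lm:start}. A chain with $M$ selected ends is described by the labels of its first ridge and by a bounded amount of further data. These data say which ridge, which end and which of the first $V$ partners are used at each step, and which ends are selected.

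Each of the $O(n^{d-1})$ descriptions defines a procedure. It uncovers the first ridge. At each step it uncovers the points with centres within $\eta$ of $(t,r)$, where $t$ is the tangent normal of the end used. This determines the near-tangent partners in that end. The vectors $t$ form a history, and each is within $\eta$ of a birth normal. By Lemmas~\ref{lm:start} and~\ref{lm:fill}, with probability $1-O(n^{-D})$, every orbit with more than $V$ vertices fills some $J$ with $a(J)\ge\rho_1$.

\emph{Filling spreads.} Fix $J\subset X$ with $\#J=d-2$, and $z\in J$. Call $y\in X$ \emph{exceptional} if $a(J+y)\ge\rho^{1/4}$ but the orbit of $J+y$ does not fill $J-z+y$. We claim that, with overwhelming probability, there are at most $\rho^{1/3}n$ exceptional points.

Draw $M'$ random data points $y$, uncover them and $J$, and select one tangent normal of each $J+y$ by a fixed rule. By \eqref{eq:vc}, only $\lesssim\eta^{1/2}n$ exceptional points have this normal within $2\eta^{1/2}$ of a given vector. So if the claim fails, then with probability at least $\rho^{M'/3}/2$ all the points drawn are exceptional and have separated normals. By Lemma~\ref{lm:fill} with $U=\emptyset$, the claim fails with probability $O(\rho^{M'/15})$. As $M'$ is arbitrary, the claim holds, for all $J$ and $z$ at once.

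\emph{Uniqueness.} Suppose that $O$ fills $J$, and that $J$ lies in a hyperplane $G$ of offset in $[r+c\rho_1^2,r+2]$. Take a ball of radius $\rho_1^3$ whose centre is of bounded norm, within $\lesssim\rho_1^3$ of $G$, and at distance at least $1$ from $\aff J$. For $y$ in this ball, a tilt of $G$ about $J$ by $\lesssim\rho_1^3$ makes it contain $y$. Hence $a(J+y)\ge c\rho_1$. The tilted hyperplane meets $\lin J$ in $\aff J$ at an angle $\gtrsim1$, so $y$ is regular. The ball contains at least $cn\rho_1^{3d}=cn\rho^{3/20}$ data points. So, for any $z\in J$, all but a fraction $o(1)$ of them are such that $J+y$ belongs to $O$ and $O$ fills $J-z+y$.

Now let $O$ and $O'$ fill $J$ and $J'$, both of aperture at least $\rho_1$. Choose hyperplanes $G\supset J$ and $G'\supset J'$ with offsets in $[r+c\rho_1^2,r+1]$. As $d\ge3$, there is a hyperplane $G''$ of offset $r+1$ orthogonal to both. Replace the points of $J$ one at a time, using balls centred on $G\cap G''$. Suitable centres exist because this flat has a larger dimension than $\aff J$. Each replacement tilts the hyperplane containing $J$ by $\lesssim\rho_1^3$. In the same way, the new points lie in a hyperplane within $\lesssim\rho_1^3$ of $G''$. Treat $J'$ likewise.

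Both sets now lie in hyperplanes close to $G''$. Make $d-2$ further replacements, with balls centred on $G''$ and with the same data points for both orbits. Then $O$ and $O'$ fill the same set, and one more ball gives a common ridge. Hence $O=O'$.

\emph{Algorithm~\aA{} finds the large orbit.} Let $I$ be any initial ridge, and fix $J\subset I$ with $\#J=d-2$. Turn a supporting hyperplane of $\conv X$ about $I$. Its count rises one point at a time from $0$ to $j$, and the algorithm queues $J+y$ for each of these $j$ points $y$. The first $j/2$ of them lie with $J$ on hyperplanes of count at most $j/2$, so $a(J+y)\ge c$ by \eqref{eq:vc}. One of them is not exceptional. Its orbit fills a set of aperture at least $c$. By the argument with the ball, this orbit has more than $V$ vertices. \qed

\subsection{Proof of Theorem~\ref{thm:small}}\label{sec:proofsmall}

The first lemma orders the vertices of a small orbit for a first-moment computation. Its use of a minimal cycle is in the spirit of Klee \cite{Klee}.

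\begin{lemma}\label{lm:last}
Let $F$ belong to an orbit with at most $V$ vertices. There is a sequence of distinct vertices of the orbit that starts with the points of $F$ and ends with a point $v\notin F$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item each point between $F$ and $v$ is a partner of a ridge of earlier points;
\item $v$ is a partner of $d$ ridges of earlier points, and the normals of these $d$ $j$-facets have determinant $\gtrsim1$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing a proper subcycle from a cycle leaves a cycle. So $F$ belongs to an inclusion-minimal cycle $Z$ in its orbit. Let $u$ be a unit vector with $|u+u_F|\le r/(2\ell)$, and let $v$ maximise $\ip u\cdot$ among the vertices of $Z$. Lemma~\ref{lm:cycle}(ii) with $T=\emptyset$ gives $\ip uv>0$. On the other hand, $\ip u\cdot<0$ on $F$. Hence $v\notin F$.

Suppose that $\ip{u_G}z\le0$ for all $G\in Z$ through $v$. By Lemma~\ref{lm:cycle}(ii), one such $G$ gives a representation $z=\mu v+\sum_{x\in G-v}\lambda_x(x-v)$ with $\lambda_x\ge0$. Then $\mu h_G=\ip{u_G}z\le0$, so $\ip uz\le0$. By Farkas' lemma, $u$ is a non-negative combination of the normals at $v$.

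Thus a cap of radius $r/(2\ell)$ is covered by $O(1)$ cones, each spanned by at most $d$ normals at a common vertex $v\notin F$. One of these cones has solid angle $\gtrsim1$. Since $\ip{u_G}v\ge r/2$, its unit vectors have coefficients at most $2\ell/r$. The determinant of its generators is therefore $\gtrsim1$. Fix this $v$.

Let $Z_1$ be the ridge-connected component of $F$ among the members of $Z$ that avoid $v$. Form $Z'$ by adding to $Z_1$ all members $R+v$ of $Z$ for which $R$ is a ridge of $Z_1$. Orient each $j$-facet to have positive determinant. Cycles are then the families with zero simplicial boundary. Every ridge of $Z'$ that avoids $v$ has the same members in $Z'$ as in $Z$. So $\partial Z'$ is the cone with apex $v$ over some chain, and $\partial\partial Z'=0$ forces that chain to vanish. By minimality, $Z'=Z$. Hence $Z_1$ contains all vertices of $Z$ except $v$, and a search of $Z_1$ from $F$ orders them as required.
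\end{proof}

Let $X'$ be $X$ with at most $V$ fixed points removed, and let $q(u)$ be the $j$th largest value of $\ip u\cdot$ on $X'$. For a constant $C_1$, let $E_u$ be the event that
\[ q(u')\ge q(u)-\ell^{C_1}\big(n^{-1}+n^{-1/3}|u'-u|\big)\quad\text{for all unit $u'$ with }|u'-u|\le n^{-1/3}. \]
The scale $n^{-1/3}$ is the usual one of cube root asymptotics \cite{KP}.

\begin{lemma}\label{lm:touch}
$\PP(E_u)\le n^{-2(d-1)/3+o(1)}$.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$, and put $b_0=n^{-1+\varepsilon}$ and $b_1=n^{-1/3-\varepsilon}$. Let $M_u$ be the event that $q(u')>q(u)$ whenever $b_0\le|u'-u|\le b_1$. No two directions with this property are at a distance in $[b_0,b_1]$. They are therefore covered by $O(b_1^{1-d})$ caps of radius $b_0$. By rotation invariance, $\PP(M_u)=O((b_0/b_1)^{d-1})$.

We turn $E_u$ into $M_u$ by a cheap modification of the sample. Condition on the $j$ points that are highest in direction $u$; we may assume that $h=q(u)\in[r/2,2r]$. The other points are independent Gaussians conditioned on $\ip u\cdot<h$. For each $b=2^ib_0\le b_1$, let each of them be replaced, with probability $\sqrt{b/n}/\ell$, by a Gaussian conditioned on the slab $h-b<\ip u\cdot<h$. These alternatives are exclusive for one point and independent for different points. The value $q(u)$ does not change.

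The density of a point is multiplied by $1+g$, where $\EE g=0$, $\|g\|_\infty=o(1)$ and $\|g\|_2=O(n^{-1/2})$. So the likelihood ratio of the whole sample is bounded in $L^p$ for each fixed $p$.

Let $b\le|u'-u|\le2b$, and count the points with $\ip{u'}\cdot>h$. By \eqref{eq:vc}, the following estimates hold uniformly in $u'$ with overwhelming probability. On $E_u$, the original count is at least $j-\ell^C(1+n^{2/3}b)$. There are $O(n^{1/3})$ replaced points, and $\lesssim1+n^{1/3}b\lesssim1$ of them were counted. Each new point in the slab of width $b$ is counted with probability at least $c$, so these add at least $c\sqrt{nb}/\ell$.

For $b_0\le b\le b_1$, the gain exceeds the deficit. So $M_u$ holds for the modified sample. H\"older's inequality gives $\PP(E_u)\le C_p\PP(M_u)^{1-1/p}+O(n^{-d})$. Now let $p$ be large and $\varepsilon$ small.
\end{proof}

\smallskip\noindent\textbf{Main proof of Theorem~\ref{thm:small}.} We count the sequences of Lemma~\ref{lm:last}. Fix the length $m\le V$, the labels $W$, and the ridges and ends used. There are $O(n^m)$ choices. Put $X'=X\setminus W$. Every partner in an orbit with at most $V$ vertices is among the first $V$ in its end, so Lemma~\ref{lm:early} applies. Condition on $X'$ and expose the points in order.

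The hyperplane $(u,h)$ of $F$ must satisfy $|h-q(u)|\lesssim1/n$, by \eqref{eq:vc}. The normal of a hyperplane through $d$ Gaussian points is uniform, and is a function of their differences. These are independent of the mean of the points, so the offset is an independent normal variable of variance $1/d$. The condition on $F$ thus has probability $\lesssim1/n$. Each of the next $m-d-1$ points costs another factor $\lesssim1/n$.

The last point $v$ has angles $\theta_i\in\Theta_W(R_i)$ about $d$ known ridges, and these angles determine $v$. The gradient of $\theta_i$ with respect to $v$ is $-u_{\theta_i}/s_i$, and $|s_i|\le2\ell$. So the map $v\mapsto(\theta_1,\dots,\theta_d)$ has Jacobian $\gtrsim1$, and $v$ costs a factor $\lesssim n^{-d}$. The expected number of sequences is
\[ \lesssim n^m\cdot n^{-1}\cdot n^{-(m-d-1)}\cdot n^{-d}=1. \]

Now suppose that $(u,h)$ contains a point $x\in\HD_k(X)$, and put $\zeta=|x-hu|$. By \eqref{eq:vc}, $|x|$ is bounded. Compare the closed halfspace $\{\ip x\cdot\ge|x|^2\}$ with $\{\ip u\cdot>h\}$. The first contains more data points. Yet its measure is smaller by at least $c\zeta^2$, and the symmetric difference has measure $O(\zeta)$. So \eqref{eq:vc} gives $n\zeta^2\lesssim\sqrt{n\zeta}+1$, that is, $\zeta\lesssim n^{-1/3}$. As $x$ has depth at least $k$, every unit $u'$ satisfies
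\[ q(u')+\ell^C/n\ge\ip{u'}x\ge h-h|u'-u|^2/2-\zeta|u'-u|. \]
Hence $E_u$ holds for a suitable $C_1$. This event depends only on $X'$ and $u$. It therefore multiplies the bound for $F$ by $\PP(E_u)$, and Lemma~\ref{lm:touch} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:simplex}}\label{sec:proofsimplex}

Let $u_0,\dots,u_d$ range over a small fixed neighbourhood of the outer normals of a regular simplex. For $h_i$ close to $r$, consider the simplex $S=\{x:\ip{u_i}x\le h_i\text{ for all }i\}$. There is a constant $a_0>0$ such that $h_iu_i$ lies in the $i$th facet, at a distance $a\in[2a_0,1/a_0]$ from the affine hull of each ridge of that facet. Turning the facet about one of its ridges gives the halfspaces
\begin{equation}\label{eq:turn}
\{x:\ip{u_i}x-h_i>\lambda(\ip vx-a)\},\qquad|\lambda|\le n^{-1/4}.
\end{equation}
Here the unit vector $v\perp u_i$ points towards the ridge, and depends only on the normals.

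Let $K$ be a large constant. Set aside $m=(d+1)(2K+1)$ data points, and let $X'$ be the rest. Fix the normals. The $i$th \emph{gap} is the interval of $h_i$ for which $(u_i,h_i)$ cuts off $j-K$ points of $X'$. We claim that, for suitable $K,c_1,c_2$, the following hold with probability at least $1/2$, for all facets and ridges and all $a\in[2a_0,1/a_0]$.
\begin{enumerate}[label=(\alph*)]
\item For $h_i$ in the gap, \eqref{eq:turn} contains at least $j-2K$ points of $X'$ if $\lambda>0$, and at most $j$ if $\lambda<0$.
\item The gap has length at least $c_1/n$.
\item For $h_i$ in the middle third of the gap, no point of $X'$ enters or leaves \eqref{eq:turn} while $|\lambda|\le c_2/n$.
\end{enumerate}

It suffices to make each of these boundedly many conditions fail with small probability. In (a) with $\lambda>0$, monotonicity lets us take $a=2a_0$ and $h_i$ at the top of the gap. Given this order statistic, the numbers of points that have entered and left are increasing binomial processes in $\lambda$. Their means are asymptotic to $n\lambda\varphi(r)\EE(2a_0-g)_+$ and $n\lambda\varphi(r)\EE(g-2a_0)_+$, with $g$ standard normal. The first mean is the larger. Apply Chebyshev's inequality along a geometric sequence of $\lambda$ with ratio close to $1$. With probability $1-O(1/T)$, the entries outnumber the exits for all $\lambda\ge T/n$. With probability $1-O(T/K)$, there are fewer than $K$ exits before $T/n$. Take $T$ and then $K$ large. The case $\lambda<0$ is symmetric.

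The length of the gap times $n$ is asymptotically exponential, which gives (b) for small $c_1$. Given (b), a point at distance $z$ from the gap in direction $u_i$ violates (c) only if $|\ip vx|+1/a_0\ge(nz+c_1/3)/c_2$. The expected number of such points tends to zero with $c_2$. This proves the claim.

Now require $d+1$ of the points set aside to be the vertices of $S$, with each $h_i$ in the middle third of its gap. Simplices are smoothly parametrised by their normals and offsets. By Fubini's theorem, this happens together with (a)--(c) with probability at least $cn^{-(d+1)}$.

The other points set aside are \emph{guards}. For each $i$ we require $K$ guards on either side of $(u_i,h_i)$, within $c_3/n$ of this hyperplane and within $a_0$ of $h_iu_i$. Here $c_3<\min\{c_1/3,a_0c_2\}$. Each guard costs a factor at least $c/n$, so the whole configuration has probability at least $cn^{-m}$.

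In this configuration every facet of $S$ cuts off exactly $j$ data points. When $\lambda$ becomes positive, the remaining vertex of the facet enters \eqref{eq:turn} at once. The $K$ inner guards follow, before any point of $X'$ is met. By (a), the count stays at least $j+1$. When $\lambda$ becomes negative, the $K$ outer guards leave first, and the count stays at most $j$. So $\lambda=0$ gives the only $j$-facet in \eqref{eq:turn}. The two families \eqref{eq:turn} at a ridge of $S$ include all its near-tangent hyperplanes. Hence the facets of $S$ form an orbit.

There are of order $n^m$ ways to assign the labels. Each orbit arises from $O(1)$ of them, because the guards are the data points nearest to the hyperplanes of $S$, apart from its vertices. So the expected number of these orbits is at least $c$.

Finally, every orbit found by Algorithm~\aA{} has a vertex in $I$, since $d\ge3$. The vertices of $S$ have bounded norm, so by \eqref{eq:vc} they lie in the interior of $\conv X$. The orbit of $S$ is therefore missed. \qed

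\end{document}
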